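\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{A Short Proof of an Error Bound for State Estimation with Event-triggered Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the error bound of Bian, Chen and Li for remote estimation of a linear Gaussian system. In their scheme, the sensor uses an ideal channel whenever the squared norm of its normalized cumulative innovation exceeds a time-varying threshold known to the estimator. The bound rests on a Gaussian inequality: for positive thresholds, the expected squared norm given all the threshold tests of a silent period is at most that given the last test alone. We prove this inequality, with its equality condition, by comparing the no-transmission region pointwise with a single cone. The proof involves no boundary analysis, spherical integral or monotonicity lemma. We then derive the error bound from the model, in the original setting and with the original constant, without computing the mean square error (MSE) matrix.
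\end{abstract}

\section{Introduction}

A sensor that reports over a network often cannot afford to send every estimate it computes \cite{HNX}. Event-triggered communication (ETC) lets it stay silent until its data become significant. Silence then carries information, on which a minimum mean square error (MMSE) estimator must condition. Since conditioning on threshold tests destroys Gaussianity, the resulting error is hard to evaluate.

Several ETC schemes address this difficulty. The authors of \cite{Han} preserved Gaussianity by randomizing the trigger. In \cite{BLJ}, transmission was driven by the cumulative innovation, and the MMSE estimator was shown to be stable. The authors of \cite{BCL} allowed the threshold of that scheme to vary with time. Their MSE matrix involves nested integrals, and their ``master result'' \cite[Theorem 3]{BCL} is a closed-form bound on its trace. The substance of the bound is an inequality between two conditional second moments \cite[Theorem 2]{BCL}. To prove it, they examined the boundary of the no-transmission region, passed to spherical coordinates, differentiated a quotient of radial integrals, and averaged over directions.

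A separate line of research concerns correlation with Euclidean balls. For a rotation-invariant probability measure, a set that is star-shaped about the origin is nonnegatively correlated with every centered ball. This is a case of \cite[Proposition 5]{SSZ}, which is proved ray by ray. A version for convex sets was proved in \cite{LL} by differentiating in the radius. The inequality of \cite{BCL} can be deduced from \cite{SSZ} by restricting the Gaussian measure to a ball and integrating over the radii of all smaller balls. It can also be deduced by conditioning on the radius, showing that the fraction of a sphere covered by the region is nonincreasing \cite[Fact 2.1]{DS}, and applying Chebyshev's integral inequality.

This paper gives a more direct proof. Each route above first establishes a comparison for all radii and then integrates it. We use only one radius, whose square is the claimed upper bound, and replace the region by the cone over its section at that radius. The tools are classical. Comparing a star-shaped set with such a cone is folklore, and is the geometry behind \cite[Fact 2.1]{DS}. Multiplying a difference of indicators by a function of the same sign is the device of the Neyman--Pearson lemma \cite{NP}. The two theorems themselves are due to \cite{BCL}.

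The contribution has two parts.

1) For arbitrary positive thresholds, we obtain \cite[Theorem 2]{BCL} by taking the expectation of one pointwise inequality. The same inequality gives the necessary and sufficient condition for equality.

2) We prove \cite[Theorem 3]{BCL} in its original setting, which includes a transmission at time zero and innovations of constant rank. Neither the nested-integral formula for the MSE matrix nor any result of \cite{BLJ,BCL} is used. The Markov decision process part of \cite{BCL} does not depend on this bound and is not treated here.

Section II specifies the system, and Section III recalls the ETC scheme. Section IV proves both theorems. Section V displays the cone in an example, and Section VI concludes.

Notation: A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. We write $\tr(\cdot)$ for the trace, $\lambda_{\max}(\cdot)$ for the largest eigenvalue, $\one(\cdot)$ for an indicator, and $\{y\}_0^k$ for $(y_0,\dots,y_k)$. The chi-square law $\chi_d^2$ has density $f_d(s)\propto s^{d/2-1}e^{-s/2}$, $s>0$. A cone is a Borel set $K$ with $cK=K$ for all $c>0$; it need not be convex.

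\section{System model}

The state $x_k\in\mathbb{R}^n$ and the measurement $y_k\in\mathbb{R}^m$ obey
\begin{equation}
x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+\nu_k,\qquad k=0,1,\dots
\end{equation}

\begin{assumption}\label{as1}
The vectors $x_0,\omega_0,\nu_0,\omega_1,\nu_1,\dots$ are Gaussian and mutually independent, and the noises have zero mean.
\end{assumption}

The sensor runs a Kalman filter, which produces
\[
\hat x_k^L=\E[x_k|\{y\}_0^k],\qquad
\hat x_{k|k-1}^L=\E[x_k|\{y\}_0^{k-1}]=A\hat x_{k-1}^L,
\]
with error covariances $P_k^L$ and $P_{k|k-1}^L$. It either sends $\hat x_k^L$ over an ideal channel ($\gamma_k=1$) or stays silent ($\gamma_k=0$). The remote center thus receives $\mathcal I_k=(\gamma_k,\gamma_k\hat x_k^L)$. Its MMSE estimate and MSE matrix are
\begin{equation}
\hat x_k=\E[x_k|\{\mathcal I\}_0^k],\qquad
P_k=\E[(x_k-\hat x_k)(x_k-\hat x_k)'|\{\mathcal I\}_0^k].
\end{equation}
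The question is how large $\tr(P_k)$ can be while the sensor is silent.

\section{The ETC scheme}

This section recalls the trigger of \cite{BCL} and expresses the remote error through the innovations. Put
\[
e_k=x_k-\hat x_k^L,\qquad z_k=\hat x_k^L-A\hat x_{k-1}^L,\qquad Z_k=P_{k|k-1}^L-P_k^L.
\]
The following property of the Kalman filter is standard \cite{AM}.

\begin{lemma}\label{lem1}
For fixed $0\le t<k$, the random vectors $\{y\}_0^t,z_{t+1},\dots,z_k,e_k$ are mutually independent, with $z_i\sim\mathcal N(0,Z_i)$ and $e_k\sim\mathcal N(0,P_k^L)$.
\end{lemma}

\textbf{Proof:} For jointly Gaussian $X$ and $Y$, the residual $X-\E[X|Y]$ is zero-mean Gaussian and independent of $Y$. Now $z_i$ is the residual of $\hat x_i^L$ given $\{y\}_0^{i-1}$, and $e_k$ is that of $x_k$ given $\{y\}_0^k$. In each case, the conditioning measurements determine all earlier members of the list. This proves independence. The covariance of $z_i$ follows from the independent sum $x_i-\hat x_{i|i-1}^L=z_i+e_i$. \hfill$\Box$

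The definition of the scheme in \cite{BCL} presupposes the following.

\begin{assumption}\label{as2}
$\gamma_0=1$, and the matrices $Z_k$, $k\ge1$, have a common rank $q\ge1$.
\end{assumption}

Write $Z_k=V_k\Lambda_kV_k'$, where $V_k'V_k=I_q$ and $\Lambda_k$ is diagonal and positive definite. The normalized innovation is $\epsilon_k=\Lambda_k^{-1/2}V_k'z_k\sim\mathcal N(0,I_q)$, and $z_k=V_k\Lambda_k^{1/2}\epsilon_k$ almost surely.

Let $t$ be the time of the last transmission before $k$, and let $\tau=k-t$. The sensor decides by
\begin{equation}\label{trigger}
\gamma_k=\one\Big(\sum_{i=t+1}^k\|\epsilon_i\|^2>\delta_k\Big).
\end{equation}
The threshold $\delta_k\ge0$ may be prescribed, or it may be a measurable function of $\{\mathcal I\}_0^{k-1}$, as it is under the optimized policies of \cite{BCL}.

Iterating $\hat x_i^L=A\hat x_{i-1}^L+z_i$ gives
\begin{equation}\label{decomp}
x_k-A^\tau\hat x_t^L=e_k+\sum_{i=t+1}^kG_i\epsilon_i,\qquad G_i=A^{k-i}V_i\Lambda_i^{1/2}.
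\end{equation}

\section{The error of the remote MMSE estimator}

This section proves the Gaussian inequality and then the bound on $\tr(P_k)$. We need two textbook facts (for the second, see also \cite{Tallis}), whose proofs are included for completeness.

\begin{lemma}\label{lem2}
Let $\Xi\sim\mathcal N(0,I_d)$ and $S=\|\Xi\|^2$.\newline
1) For every cone $K$, the event $\{\Xi\in K\}$ is independent of $S$.\newline
2) For $\delta>0$, $\E[S|S\le\delta]=d\,\Pr(\chi_{d+2}^2\le\delta)/\Pr(\chi_d^2\le\delta)$.
\end{lemma}

\textbf{Proof:} 1) By scaling, the volume of $\{\xi\in K:\|\xi\|^2\le s\}$ is a constant times $s^{d/2}$. The density of $\Xi$ is a constant times $e^{-\|\xi\|^2/2}$. Hence $\Pr(\Xi\in K,\,S\le u)=c_K\int_0^uf_d(s)\,\mathrm ds$, and letting $u\to\infty$ gives $c_K=\Pr(\Xi\in K)$.

2) The function $sf_d(s)$ is proportional to $f_{d+2}(s)$ and has integral $\E[S]=d$. So it equals $d\,f_{d+2}(s)$. Integrate over $[0,\delta]$ and divide by $\Pr(S\le\delta)$. \hfill$\Box$

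Let $\Xi=[\Xi_1',\dots,\Xi_N']'$ consist of independent $\mathcal N(0,I_q)$ blocks. Given $\delta_1,\dots,\delta_N>0$, define
\begin{gather*}
S_j=\sum_{i=1}^j\|\Xi_i\|^2,\qquad S=S_N,\\
B=\{S\le\delta_N\},\qquad D=\{S_j\le\delta_j\text{ for all }j\le N\}\subset B.
\end{gather*}
We identify these events with regions of $\mathbb{R}^{Nq}$. Positivity of the thresholds is exactly the condition $\Pr(D)>0$, which is needed to condition on $D$.

\begin{theorem}[{\cite[Theorem 2]{BCL}}]\label{th1}
For all $N,q\ge1$ and $\delta_1,\dots,\delta_N>0$,
\begin{equation}\label{main}
\E[S|D]\le\E[S|B],
\end{equation}
with equality if and only if $\delta_j\ge\delta_N$ for every $j<N$.
\end{theorem}

\textbf{Proof:} Put $\mu=\E[S|B]>0$ and consider the cone
\[
K=\{\mu S_j\le\delta_jS\text{ for all }j\le N\}.
\]
Where $S>\mu$, membership in $D$ implies membership in $K$, since $\mu S_j\le\mu\delta_j\le\delta_jS$. Where $S<\mu$, membership in $K$ implies membership in $D$, since $S_j\le\delta_jS/\mu\le\delta_j$. As $D\subset B$, at every point
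\begin{equation}\label{key}
(S-\mu)\one(D)\le(S-\mu)\one(B)\one(K).
\end{equation}
The event $K$ is independent of $S$ by Lemma \ref{lem2}, so
\[
\E[(S-\mu)\one(D)]\le\Pr(K)\,\E[(S-\mu)\one(B)]=0.
\]
This is (\ref{main}).

If $\delta_j\ge\delta_N$ for all $j$, then $D=B$ and equality holds. Conversely, equality in (\ref{main}) forces almost sure equality in (\ref{key}). Since $\Pr(S=\mu)=0$, this means $D=B\cap K$ up to a null set. Now $D$ contains the event $\{S\le\min_j\delta_j\}$, which has positive probability and is independent of $K$. Hence $\Pr(K)=1$, and $B\setminus D$ is null. This excludes $\delta_j<\delta_N$, for then $B\setminus D$ would contain the nonempty open region $\{S_j>\delta_j,\ S<\delta_N\}$. \hfill$\Box$

In words, passing from $D$ to $B\cap K$ removes only points with $S<\mu$ and adds only points with $S>\mu$. Afterwards the mean of $S$ is exactly $\mu$, because a cone says nothing about length. So the mean was at most $\mu$ to begin with.

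We now apply this to the innovations of a silent period.

\begin{theorem}[{\cite[Theorem 3]{BCL}}]\label{th2}
Under Assumptions \ref{as1} and \ref{as2} and the scheme (\ref{trigger}), almost surely on $\{\gamma_k=0\}$ we have $\hat x_k=A^\tau\hat x_t^L$ and
\begin{equation}\label{bound}
\tr(P_k)\le\tr(P_k^L)+\tau q\,\beta(\tau,\delta_k)\,\lambda_{\max}(A_k^P),
\end{equation}
where
\[
\beta(\tau,\delta_k)=\frac{\Pr(\chi_{\tau q+2}^2\le\delta_k)}{\Pr(\chi_{\tau q}^2\le\delta_k)},\qquad
A_k^P=\mathrm{diag}\big(A^{k-i}Z_i(A^{k-i})'\big)_{i=t+1}^{k}.
\]
\end{theorem}

\textbf{Proof:} Fix $t<k$ and condition on a record $\{\mathcal I\}_0^t$ with $\gamma_t=1$. This fixes $\hat x_t^L$ and the thresholds $\delta_{t+1},\dots,\delta_k$ that apply while the sensor stays silent. The record is a function of $\{y\}_0^t$, so by Lemma \ref{lem1} it does not alter the law of $W=(\epsilon_{t+1},\dots,\epsilon_k,e_k)$.

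Silence at times $t+1,\dots,k$ is precisely the event $D$ formed from the blocks $\Xi_j=\epsilon_{t+j}$ and the thresholds $\delta_{t+j}$, $1\le j\le\tau$. If one of these thresholds is zero, silence has probability zero, so we may take them all positive. Nothing else reaches the remote center during this period. Hence the law of $W$ given $\{\mathcal I\}_0^k$ is its law given $D$.

Changing the sign of any one of $\epsilon_{t+1},\dots,\epsilon_k,e_k$ preserves both the law of $W$ and the event $D$. Given $D$, these vectors therefore have zero mean and are pairwise uncorrelated. Also, $e_k$ is independent of $D$. So (\ref{decomp}) yields $\hat x_k=A^\tau\hat x_t^L$ and
\[
\tr(P_k)=\tr(P_k^L)+\sum_{i=t+1}^k\E[\|G_i\epsilon_i\|^2|D].
\]
The matrices $G_iG_i'$ are the diagonal blocks of $A_k^P$, so $\|G_i\epsilon_i\|^2\le\lambda_{\max}(A_k^P)\|\epsilon_i\|^2$. The sum is thus at most $\lambda_{\max}(A_k^P)\E[S|D]$. Finally, Theorem \ref{th1} and Lemma \ref{lem2} give $\E[S|D]\le\E[S|B]=\tau q\,\beta(\tau,\delta_k)$. \hfill$\Box$

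\begin{remark}
In \cite{BCL} the rank $q$ is renamed $n$, so (\ref{bound}) is the bound stated there. It also holds with the state dimension $n\ge q$ in place of $q$, because $\mu_d=\E[\chi_d^2|\chi_d^2\le\delta]$ is nondecreasing in $d$. Indeed, $f_{d+1}(s)\propto\sqrt s\,f_d(s)$, and
\[
\int_0^\delta(s-\mu_d)\sqrt s\,f_d(s)\,\mathrm ds\ge\sqrt{\mu_d}\int_0^\delta(s-\mu_d)f_d(s)\,\mathrm ds=0.
\]
\end{remark}

\section{Illustrative example}

This section shows the comparison (\ref{key}) in a case that can be drawn in the plane.

Take $N=q=2$, $\delta_1=1$ and $\delta_2=4$. The pair $(S_1,S)$ has density $e^{-s/2}/4$ on $0\le s_1\le s$, and direct integration gives
\[
\E[S|D]=\frac{4-5e^{-1/2}-3e^{-2}}{1-e^{-1/2}-e^{-2}/2}\approx1.723,\qquad
\mu=\frac{4-20e^{-2}}{1-3e^{-2}}\approx2.177.
\]
In the $(s_1,s)$-plane, $D$ is the quadrilateral with vertices $(0,0)$, $(1,1)$, $(1,4)$, $(0,4)$. The cone is cut out by $s_1\le s/\mu$, whose boundary line crosses the edge $s_1=1$ of $D$ at height $\mu$.

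Passing from $D$ to $B\cap K$ removes the triangle with vertices $(0,0)$, $(1,1)$, $(1,\mu)$, which lies below that height. It adds the triangle with vertices $(1,\mu)$, $(1,4)$, $(4/\mu,4)$, which lies above it. Both changes increase the integral of $S-\mu$, whose final value is zero.

\section{Summary and conclusions}

We have given a short proof of the conditional second-moment inequality of \cite{BCL} and of its equality condition, for arbitrary positive thresholds. Both follow from the pointwise comparison (\ref{key}) and the fact that, for a standard Gaussian vector, membership in a cone is independent of the norm. In the setting of \cite{BCL}, a sign symmetry then turns this inequality into the bound on the remote estimation error, with no need to evaluate the MSE matrix.

\end{document}
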